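# Learning Disease Subtypes from Two Noisy, Irregular Visits by Aligning on Complex Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

Disease subtypes must often be learned from short, noisy records that begin at an unknown point of the disease. We show that two visits per patient suffice, provided that the visit times are irregular and independent of subtype and entry time. The trajectories are unknown bounded analytic functions, and one biomarker must have a pole in the complex time plane, as every logistic curve does. Entry times are bounded and may depend on the subtype in any way. The noise is additive and i.i.d., with an unknown centered law that has sufficiently many moments.

For fixed numbers of subtypes and biomarkers, we give a polynomial-time algorithm that recovers the trajectories, up to their time origins, and their prevalences with error $O(N^{-c})$ from $N$ patients. The exponent $c>0$ is uniform over the model class but is not explicit. If the logistic curve is replaced by the probit, or if all patients share one visit schedule, no polynomial rate is possible with any fixed number of visits.

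## 1 Introduction

Patients who share a diagnosis can follow very different courses, and disease phenotyping aims to recover these courses from longitudinal data. Clinical records make this difficult because they are interval-censored. Each covers a short stretch of the disease and starts after an unknown delay. Two patients may therefore differ in subtype, in stage, or only in measurement error.

Chen, Krishnan and Sontag (2021) formalized this problem and proposed the SubLign model. They proved that subtypes and delays are identifiable when there is no noise, each trajectory is a known link applied to a polynomial of degree $P$, and each patient has $P+1$ visits. Their proof aligns a patient by a complex root of that patient's polynomial. They leave two directions open. One is noise, to which root finding is sensitive. The other is dependence between subtype and entry time, which their generative model excludes.

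Behind both is a quantitative question: can many short, noisy records make up for the lack of long ones? There is reason to doubt it. With few visits no single patient can be aligned accurately, so the task resembles regression on a covariate observed with Gaussian error. That problem has logarithmic rates over the usual smoothness classes (Fan and Truong, 1993).

We align on poles instead of roots. A pole is located by a contour integral, which is linear in the trajectory. The integral therefore commutes with averaging over patients, and the noise can be averaged out before any alignment takes place. Our contributions are the following.

1. We give an identity that turns two-visit population moments into moments of the aligned trajectories.
2. We prove that nonparametric analytic subtypes can be learned with polynomial time and sample size when one biomarker has a pole and visit times are irregular (Theorem 1). The algorithm:
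   - uses two visits, whatever the number of subtypes;
   - knows neither a link function nor the noise law;
   - allows any dependence between subtype and a bounded entry time.
3. We prove that removing either the pole or the irregularity rules out every polynomial rate, even with one subtype and known Gaussian noise (Theorem 2).

## 2 Related Work

Joint models of subtype and stage are widely used (Young et al., 2018; Kaisaridi et al., 2026). The closest guarantee is the noiseless theorem of Chen et al. (2021). Woodbridge et al. (2023) identify one discrete-time Gaussian trajectory from pairs of measurements with unknown origin. Other recent positive results assume that progression time is known (Jawad and Ravindra, 2026) or that covariates determine the subtype (Lagemann et al., 2026). Rates for shifted curves and multi-reference alignment concern signals observed over their whole domain (Bigot and Gadat, 2010; Abbe et al., 2019; Perry et al., 2019; Al-Ghattas et al., 2025). We know of no earlier polynomial rate for an infinite-dimensional class of trajectories with an unknown entry law and a bounded number of visits under Gaussian noise, even for one subtype.

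Several ingredients have precedents. Registration by real landmarks is classical (Kneip and Gasser, 1992). Fefferman (1994) identified sigmoid networks from their complex singularities, and Ying (2022) recovers poles from noisy values. We remove the noise by a moment form of the argument of Kotlarski (1967). We extract trajectories by Prony's annihilating polynomial and a list of candidates, as in noisy curve fitting (Arora and Khot, 2003). Our notion of polynomial learning for a fixed number of components follows Belkin and Sinha (2010), whose families are finite-dimensional. The logistic link also has a special role in binary panel models, for a different reason (Chamberlain, 2010).

## 3 PoleAlign: Continue & Align

The method estimates moments, continues them to complex visit times, and reads off the subtypes. Algorithm 1 gives the outline. Throughout, $\eta=1/\lceil N^{1/7}\rceil$, and a *grid* has mesh $\eta$.

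> **Algorithm 1: PoleAlign**
>
> **Input:** visit times and biomarkers of $N$ patients; the constants of the model class.
>
> **Output:** $K$ trajectories and their entry measures.
>
> **Step 1.** Estimate the two-visit moment functions by local averages.
>
> **Step 2.** Continue them analytically and evaluate the contour integral (3).
>
> **Step 3.** List candidate trajectories, and return the $K$ that best fit Step 1.

**Generative model.** Patients are i.i.d., and we drop the patient index. The subtype and delay $(s,\delta)$ have an arbitrary law on $\{1,\dots,K\}\times[0,\delta^+]$. We observe times $x_1,x_2$ and vectors

$$y_m=g_s(x_m+\delta)+\xi_m\in\mathbb R^D,\qquad m=1,2,\tag{1}$$

where the $\xi_m$ are i.i.d. centered errors. The *entry measure* of subtype $k$ is $\mu_k=\mathbb P(s=k,\ \delta\in\cdot)$. Its mass is the prevalence, which may be zero, so $K$ is only an upper bound. We use the patients whose visit times fall in a rectangle $I=I_1\times I_2$, where $I_1,I_2$ are compact intervals of any positive length.

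**Parameterization.** Write $S_r=\{z\in\mathbb C:|\operatorname{Im}z|<r\}$. Fix $0<b\le1$, $\beta\ge2b$, $B\ge1$ and an integer $R\ge2$. The class $\mathcal G=\mathcal G(b,\beta,B,R)$ consists of the functions $g:\mathbb R\to\mathbb R^D$ with two properties.

- *Smoothness.* Each biomarker $g[d]$ extends holomorphically to $S_b$ and is bounded there by $B$.
- *A pole.* The first biomarker is $g[1]=p/q+h$, where $h$ is holomorphic and bounded by $B$ on $S_\beta$. Here $p,q$ are real polynomials, $q$ is monic, and $\deg p<\deg q\le R$. The largest coefficient of $p$ has modulus in $[1/B,B]$. The roots of $q$ satisfy $|\operatorname{Re}z|\le B$ and $b\le|\operatorname{Im}z|\le\beta-b$.

The poles, the function $h$ and the other biomarkers are all unknown and vary with the subtype.

*Sigmoid trajectories:* Let $\sigma(z)=1/(1+e^{-z})$ and let $\kappa$ be a nonconstant real polynomial. The poles of $\sigma\circ\kappa$ are the points where $\kappa(z)$ is an odd multiple of $\mathrm i\pi$. Such points exist, and none is real. In any strip, $|\operatorname{Re}\kappa(z)|\to\infty$ as $|z|\to\infty$, so the strip contains finitely many poles and $\sigma\circ\kappa$ is bounded away from them. Hence any finite set of sigmoid trajectories of Chen et al., of any degree and with nonconstant first biomarker, lies in $\mathcal G$ for suitable constants.

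### 3.1 Step 1: Estimating Moments

For a vector $v$, put $v[0]=1$ and let $v^\alpha$ denote a monomial. For $0\le d\le D$ and $|\alpha|\le2KR$, define the observed and noiseless moment functions

$$H_{d,\alpha}(x_1,x_2)=\mathbb E\big[y_1[d]\,y_2^\alpha\mid x_1,x_2\big],\qquad G_{d,\alpha}(x_1,x_2)=\sum_k\int g_k(t+x_1)[d]\;g_k(t+x_2)^\alpha\,d\mu_k(t).$$

With $\nu_\alpha=\mathbb E\,\xi_1^\alpha$, they satisfy the unitriangular system

$$H_{d,\alpha}=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}\nu_{\alpha-\alpha'}\,G_{d,\alpha'}.\tag{2}$$

We divide $I$ into $\eta^{-1}\times\eta^{-1}$ equal cells and estimate $H_{d,\alpha}$ by its sample average in each cell.

### 3.2 Step 2: Aligning by a Contour Integral

Consider at most $2K$ trajectories in $\mathcal G$, and let $\gamma=b/(8KR+4)$. Call a height in $\gamma\mathbb Z$ *clear* if it differs by at least $\gamma/2$ from the imaginary part of every root of their denominators. At most $2KR$ heights are not clear, so consecutive clear heights $\tau<\tau'$ are at most $b/4$ apart.

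The set $\{\tau\le\operatorname{Im}z\le\tau'\}$ is a *band* if it meets $\{b\le\operatorname{Im}z\le\beta-b\}$. For $\varphi$ holomorphic near a given band, let $\rho_k(\varphi)$ be the sum of the residues of $g_k[1]\,\varphi$ in that band.

Let $\Delta_k$ be signed measures on $[-T_1,T_1]$, and put $\widehat\Delta_k(\omega)=\int e^{\omega t}d\Delta_k(t)$. For a polynomial $A$ on $\mathbb C^D$, set

$$G_A(x_1,x_2)=\sum_k\int g_k(t+x_1)[1]\;A(g_k(t+x_2))\,d\Delta_k(t).$$

Choose $W\ge B+T_1+1$ with $I_1\subset[-W,W]$. Let $\Gamma$ be the positively oriented boundary of the part of the band with $|\operatorname{Re}z|\le W$. Let $U$ be the open $\gamma/4$-neighborhood, in the maximum norm, of $\Gamma\cup[-W,W]\cup[W,W+\mathrm i\tau]$. This set is connected, and its translates by $t\in[-T_1,T_1]$ stay a fixed distance from all poles. Thus $G_A$ is holomorphic and bounded on $U\times S_b$, and remains so when $U$ is slightly enlarged. For real $w$ and complex $\omega$,

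$$\frac1{2\pi\mathrm i}\oint_\Gamma e^{-\omega z}G_A(z,\,z-\mathrm i\tau+w)\,dz=\sum_k\widehat\Delta_k(\omega)\;\rho_k\Big(e^{-\omega z}A\big(g_k(z-\mathrm i\tau+w)\big)\Big)=:\Psi_{w,\omega}(A).\tag{3}$$

To see this, fix $t$, substitute $z+t$ for $z$, and apply the residue theorem. The translated contour still encloses every pole in the band. On the right of (3), the delay no longer appears inside any trajectory.

The algorithm evaluates (3) with $\Delta_k=\mu_k$. It loops over all grid values of the noise moments in $[-B,B]$, with $\nu_0=1$, and over the finitely many possible pairs $(\tau,\tau')$. For each choice it solves (2) for the $G_{1,\alpha}$, continues them to $U\times S_{b/2}$, and computes an estimate $\widetilde\Psi$ by a Riemann sum.

*Continuation by linear programming:* Let $\Omega$ be a strip or a bounded polygonal domain. If $f$ is holomorphic and bounded by a known $B_1$ within a fixed distance of $\overline\Omega$, then

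$$f(z)=\frac1{2\pi\mathrm i}\int_{\partial\Omega}f(\zeta)\frac{e^{-(\zeta-z)^2}}{\zeta-z}\,d\zeta,\qquad z\in\Omega.$$

A *Cauchy sum* on $\Omega$ is a function $\sum_l c_l\,e^{-(\zeta_l-z)^2}/(\zeta_l-z)$, where the $\zeta_l$ form a grid of $\partial\Omega\cap\{|\operatorname{Re}\zeta|\le1/\eta\}$ and $|\operatorname{Re}c_l|,|\operatorname{Im}c_l|\le B_1\eta$. These sums are uniformly bounded at any fixed distance from $\partial\Omega$. One of them, the Riemann sum of the integral, is within $O(\eta)$ of $f$ on each compact subset. For two variables we use product kernels and the coefficient bound $B_1\eta^2$.

To continue a function, we take the Cauchy sum with the smallest maximum error on a grid of $I$. Measuring real and imaginary parts separately makes this a linear program.

### 3.3 Step 3: Obtaining Subtypes

For each integer $1\le m\le\log(1/\eta)$, the *nodes of level $m$* are $lb/(16m)$ for $l=1,\dots,2m$. We carry out (a)–(c) for every $\widetilde\Psi$ from Step 2.

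**(a)** For each node $w$ and biomarker $d$, choose a monic polynomial $Q_{w,d}$ of degree $KR$, with roots on a grid of the disc of radius $B$. Choose it to minimize the largest value of $|\widetilde\Psi_{w,\omega}(v^\alpha Q_{w,d}(v[d]))|$ over $|\alpha|\le KR$ and grid points $\omega\in[0,1]$.

**(b)** For each level $m$, select $m$ of its nodes, and one root of $Q_{w,d}$ for every selected $w$ and every $d$. Do this in all possible ways. Interpolate each selection by a polynomial $P:\mathbb C\to\mathbb C^D$ of degree less than $m$.

**(c)** Loop over each $P$, each grid point $u$ of $[-B,B]+\mathrm i[0,b/4]$, and each $p/q$ in an $\eta$-net of the admissible rational parts. Find $g$ minimizing the largest coordinate error of $g(u+w)-P(w)$ over grid points $w\in[0,b/8]$. Here $g[1]-p/q$ is a Cauchy sum on $S_{\beta-b/4}$ and the other coordinates are Cauchy sums on $S_{3b/4}$, each symmetrized as $(f(z)+\overline{f(\bar z)})/2$. Add $g$ to a list.

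**(d)** For each $K$-tuple from the list and each grid value of the noise moments, fit nonnegative entry measures of total mass one on a grid of $[0,\delta^+]$. The objective is the largest difference, on a grid of $I$, between (2) and the estimates from Step 1. Return the best fit.

### 3.4 Remarks on PoleAlign

*Running time:* Step (b) makes at most $4^m(KR)^{Dm}$ selections per level. This is polynomial in $N$ because $m\le\log(1/\eta)$. All other loops run over grids of fixed dimension. Steps (c) and (d) solve linear programs of polynomial size, whose data can be rounded to $O(\log N)$ binary places at a cost of $O(\eta)$ in accuracy.

*The fitted class:* Every listed trajectory lies in $\mathcal G(b/2,\beta-b/2,B',R)\supset\mathcal G$, for a constant $B'$ that does not depend on $N$.

## 4 Learnability under a Noisy Model

We make three assumptions on model (1).

**Assumption 1.** Every trajectory $g_k$ belongs to $\mathcal G$.

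**Assumption 2.** The pair $(x_1,x_2)$ is independent of $(s,\delta)$, and its law is at least $\lambda>0$ times Lebesgue measure on $I$.

**Assumption 3.** The errors $\xi_1,\xi_2$ are i.i.d., independent of $(s,\delta,x_1,x_2)$, and satisfy $\mathbb E\xi_1=0$ and $\mathbb E\|\xi_1\|^{4KR}\le B$.

The time origin of a subtype is a convention, and nearly equal or very rare subtypes cannot be resolved. Our measure of error allows for both facts. Fix a horizon $T>0$.

**Definition.** Two models are *$(\varepsilon,C)$-close* if their subtypes, pooled together, can be partitioned into blocks and given real offsets $|a_k|\le C$ so that in every block:

1. $\|g_k(t)-g_l(t+a_l-a_k)\|\le\varepsilon$ for all $k,l$ in the block and all $|t|\le T$;
2. $\big|\sum_k\pm\int\varphi(t-a_k)\,d\mu_k(t)\big|\le\varepsilon$ for every $\varphi$ holomorphic and bounded by one on $S_b$. The sum runs over the block, and the sign records which model $k$ comes from.

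Taking $\varphi=1$ shows that the two models give each block the same prevalence up to $\varepsilon$.

**Theorem 1.** *There are $c,C>0$, depending only on $K,D,b,\beta,B,R,\delta^+,I,\lambda,T$, with the following property. Under Assumptions 1–3, Algorithm 1 runs in time at most $CN^C$, and with probability at least $1-CN^{-1/7}$ its output is $(CN^{-c},C)$-close to the true model.*

**Proof sketch:** Appendices A and B contain the proof. Suppose first that $g_k[1]=\sigma$ for all $k$. This function has residue one at $\mathrm i\pi$, so a thin contour around the segment $\mathrm i\pi-[0,\delta^+]$ gives

$$\frac1{2\pi\mathrm i}\oint\mathbb E\Big[\sigma(z+\delta)\,A\big(g_s(z+\delta-\mathrm i\pi+w)\big)\Big]dz=\mathbb E\big[A(g_s(w))\big].$$

The right side is a moment of a perfectly aligned cohort at disease time $w$. The integrand is the continuation of a two-visit moment, and continuation costs only a power of the estimation error. In general the poles are unknown and may collide, and their residues may cancel. We show that every subtype still has one pole that (3) detects, and we choose $A$ to remove all other subtypes.

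Two noisy visits cannot reveal a patient's subtype with certainty. The fitted model does, however, assign subtypes almost as well as the true one.

**Corollary 1.** *Fix a model satisfying Assumptions 1–3, with standard Gaussian noise and bounded visit times. Suppose it has exactly $K$ subtypes of positive prevalence, no two of which are time shifts of each other. With probability $1-O(N^{-1/7})$, after relabeling, the Bayes rule of the fitted model with standard Gaussian noise misclassifies a new patient with probability at most $O(N^{-c})$ above the optimum.*

The next result shows that the pole and the irregular timing are both needed. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $\beta,\delta^+,T>0$ and any number $M$ of visits. Let $K=D=1$, with standard Gaussian noise and an unknown entry law on $[0,\delta^+]$. Let the trajectory be $g_0+h$, where $h$ is unknown, real on $\mathbb R$, and holomorphic and bounded by one on $S_\beta$. Suppose that either*

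*(a) $g_0=\Phi$, and the visit times are bounded and independent of $\delta$; or*

*(b) $g_0=\sigma$, and all patients are seen at the same $M$ fixed times.*

*Then for all $c,C>0$ and all large $N$, no estimator is $(CN^{-c},C)$-close to the truth with probability at least $2/3$ in every such model.*

**Remarks:** For $\beta>\pi$, Theorem 1 covers the family $\sigma+h$ with two irregular visits. Each part of Theorem 2 changes one feature of that example.

*On the assumptions:* Assumption 2 holds when two scheduled visits receive independent uniform jitter, however small. If time zero is defined as the first visit, it applies to two follow-up visits. The pole is required only of one canonical biomarker, and the visits need not cover any visible feature of its curve.

## 5 Discussion

For analytic trajectories with a pole, two irregular noisy visits per patient are enough to learn subtypes at a polynomial rate. This addresses both directions left open by Chen et al. (2021) for finite mixtures of sigmoid trajectories, and it removes the need for a known link, a polynomial form and $P+1$ visits. It also shows that irregular sampling can supply information that no fixed schedule provides at polynomial cost.

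The result has limits. The exponent $c$ comes from an argument by contradiction and may be very small, and the algorithm is not intended for practical use. The quadratic parameterization of Chen et al. has no pole and is not covered. Visit times that depend on disease stage, and progression speeds that vary within a subtype, are also outside the theorem. Finding the optimal exponent remains open.

# Appendix

- Appendix A proves that models with close moments are close.
- Appendix B analyzes the algorithm and proves Theorem 1 and Corollary 1.
- Appendix C proves Theorem 2.

We use two classical facts.

*Two-constants theorem* (Ransford, 1995, §4.3). Let $\Omega\subset\mathbb C$ be a connected open set, $E_0\subset\Omega$ a nondegenerate closed segment or disc, and $E\subset\Omega$ compact. There is $\theta\in(0,1)$ such that every bounded holomorphic $f$ on $\Omega$ satisfies $\sup_E|f|\le(\sup_{E_0}|f|)^\theta(\sup_\Omega|f|)^{1-\theta}$.

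*Bernstein's theorem* (Trefethen, 2013, Theorem 8.2). A function holomorphic and bounded by one on a fixed neighborhood of a compact interval is within $O(e^{-cm})$ of a polynomial of degree at most $m$ on that interval. The coefficients of this polynomial are $e^{O(m)}$, since it is bounded on the interval.

## A Stability

### A.1 Negligible Sequences

All objects now depend on a suppressed index $j\to\infty$, and $n=n_j\to\infty$ is a given scale. The class constants stay fixed.

Borrowing the terms of Colombeau (1984), we call a sequence of numbers *moderate* if it is $O(e^{Cn})$ for some $C$, and *negligible* if it is $O(e^{-Cn})$ for every $C$. A sequence of functions on a fixed domain has either property if its supremum over each compact subset does.

A sequence is *substantial* if it is negligible along no subsequence. For numbers, this means that the modulus is eventually at least $e^{-Cn}$ for some $C$. A sequence that is not negligible has a substantial subsequence.

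**Lemma 1.** *Let $f,f'$ be moderate sequences of holomorphic functions on a fixed connected open set.*

*(a) If $f$ is negligible on a fixed segment or disc, it is negligible.*

*(b) If $f$ is substantial and $ff'$ is negligible, then $f'$ is negligible. Consequently, a product of substantial sequences is substantial.*

*Proof.* Part (a) is the two-constants theorem on relatively compact subdomains.

For (b), rescale so that the domain contains $\{|\zeta|\le4\}$, on which $|f|\le e^{Cn}$. By (a), after increasing $C$, we have $|f(\zeta_0)|\ge e^{-Cn}$ at some $|\zeta_0|\le1$. Let $z_1,\dots,z_r$ be the zeros of $f$ in $|\zeta|<3$, and write

$$f(\zeta)=f_1(\zeta)\prod_{l=1}^r\frac{4(\zeta-z_l)}{16-\bar z_l\zeta}.$$

Each factor has modulus one on $|\zeta|=4$ and at most $16/19$ at $\zeta_0$. Hence $|f_1|\le e^{Cn}$, $|f_1(\zeta_0)|\ge e^{-Cn}$ and $r=O(n)$. Harnack's inequality for $Cn-\log|f_1|$ gives $|f_1|\ge e^{-O(n)}$ on $|\zeta|\le2$.

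On the circle $|\zeta|=t\in[1,2]$, the $l$th factor has modulus at least $|t-|z_l||/6$. The logarithm of this bound, averaged over $t$, is at least an absolute constant. So $|f|\ge e^{-O(n)}$ on one such circle. There $f'$ is negligible, and the maximum principle and (a) finish the proof. ∎

Fix at most $2K$ sequences of trajectories in $\mathcal G$. Pass to a subsequence on which the bands, and the number of roots of each denominator in each band, are constant. Let the $\Delta_k$ be signed measures with bounded total variation and supports in a fixed interval. Applying Lemma 1(a) in each variable, and then (3), gives the following for every fixed $J$ and all $A$ of degree at most $2KR$ with bounded coefficients:

$$G_A\text{ negligible on }I\ \Longrightarrow\ \sup_{w\in[0,b/8],\ |\omega|\le Jn}|\Psi_{w,\omega}(A)|\text{ negligible}.\tag{4}$$

**Merging.** Call $g_k$ and $g_l$ *equivalent* if $g_k(\cdot+a)-g_l$ is negligible for some bounded real sequence $a$. This is an equivalence relation. Pass to a subsequence on which each pair is either equivalent or equivalent along no subsequence.

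In each class choose any representative $g_*$, and bounded offsets $a_k$ with $g_k(\cdot+a_k)-g_*$ negligible. Give $g_*$ the sum of the images of the class's measures $\Delta_k$ under $t\mapsto t-a_k$. This changes each $G_A$ negligibly on $I$. By (4), applied to the difference of the two families, it also changes $\Psi$ negligibly. We keep the bands of the unmerged family.

### A.2 Poles as Landmarks

For a trajectory with rational part $p/q$, let $M_r$ be the sum of all residues of $z^rp/q$. At infinity $p/q=\sum_rM_rz^{-r-1}$. Multiplying by $q$ expresses the coefficients of $p$ as bounded linear combinations of $M_0,\dots,M_{R-1}$. Therefore

$$\max_{r<R}|M_r|\ge c>0\quad\text{uniformly over }\mathcal G.\tag{5}$$

**Lemma 2.** *For each $k$, along a subsequence, there are a band and a root $z_k$ of $q_k$ in it with the following property, which also holds along every further subsequence. If $\varphi$ is moderate and holomorphic on the $b/4$-neighborhood of the band, and $\rho_k(e^{-\omega z}\varphi)$ is negligible uniformly for $\omega\in[0,1]$, then $\varphi(z_k)$ is negligible.*

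*Proof.* By conjugate symmetry, $M_r$ is twice the real part of the sum of $\rho_k(z^r)$ over the bands. By (5), in some band $\rho_k$ is not negligible on some fixed monomial.

List the roots of $q_k$ in this band, with multiplicity, as $\zeta_1,\dots,\zeta_r$, and put $N_l=\prod_{l'\le l}(z-\zeta_{l'})$. The functional $\rho_k$ annihilates holomorphic multiples of $N_r$. Newton's interpolation formula therefore gives

$$\rho_k(N_l\varphi)=\sum_{l'=l}^{r-1}\varphi[\zeta_{l+1},\dots,\zeta_{l'+1}]\;\rho_k(N_{l'}).\tag{6}$$

The divided differences are moderate by Cauchy's formula, even when roots collide.

Taking $l=0$ and $\varphi$ the monomial above shows that not all $\rho_k(N_{l'})$ are negligible. Let $l$ be the largest index for which $\rho_k(N_l)$ is not negligible, and pass to a subsequence on which it is substantial. Put $z_k=\zeta_{l+1}$. By (6), $\rho_k(N_l\varphi)-\varphi(z_k)\rho_k(N_l)$ is negligible for every moderate $\varphi$.

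The entire function $\omega\mapsto\rho_k(e^{-\omega z}\varphi)$ is moderate, being an integral over $\Gamma$. If it is negligible on $[0,1]$, then its first $R$ Taylor coefficients at zero are negligible by Lemma 1(a). Hence so are $\rho_k(N_l\varphi)$ and $\varphi(z_k)$. ∎

**Lemma 3.** *Let $|\operatorname{Re}a|\le2B$ and $|\operatorname{Im}a|\le b/4$. If $g_k(t+a)-g_l(t)$ is negligible on compact subsets of $\mathbb R$, then $g_k$ and $g_l$ are equivalent.*

*Proof.* The trajectories are real on $\mathbb R$, so the hypothesis also holds with $\bar a$. Hence $f(z)=g_k(z+a)[1]-g_k(z+\bar a)[1]$ is negligible on real compact sets.

Consider the boundary of the rectangle $|\operatorname{Re}z|\le3B+1$, $|\operatorname{Im}z|\le\beta-b/2$. Its $b/8$-neighborhood is connected and contains a real segment, and $f$ is holomorphic and bounded there. So $f$ is negligible on the boundary. Integrating over it gives

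$$\frac1{2\pi\mathrm i}\oint e^{-\omega z}f(z)\,dz=(e^{\omega a}-e^{\omega\bar a})\sum_{r\ge0}M_r\frac{(-\omega)^r}{r!}.$$

The last factor is a moderate entire function, and it is substantial by (5). By Lemma 1(b), $e^{\omega a}-e^{\omega\bar a}$ is negligible. Differentiating at zero shows that $\operatorname{Im}a$ is negligible, so we may replace $a$ by its real part. ∎

**Lemma 4.** *Let $g_1,\dots,g_L$ be the representatives left after merging. Fix $k$, with the band and root $z_k$ of Lemma 2. Along a subsequence there are polynomials $A_w$, for $w\in S_{b/2}$, of degree at most $(L-1)R$ and with bounded coefficients, such that:*

*(i) $\rho_l\big(\varphi(z)A_w(g_l(z-\mathrm i\tau+w))\big)=0$ for all $l\ne k$ and all $\varphi$ holomorphic near the band;*

*(ii) $F(w)=A_w(g_k(z_k-\mathrm i\tau+w))$ is bounded, holomorphic and substantial on $S_{b/2}$.*

*Proof.* Let $l\ne k$, and let $\zeta$ be a root of $q_l$ in the band. Suppose that

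$$w\mapsto g_k(z_k-\mathrm i\tau+w)-g_l(\zeta-\mathrm i\tau+w)$$

were negligible on $S_{b/2}$ along a subsequence. Setting $w=t-\zeta+\mathrm i\tau$ and applying Lemma 3 with $a=z_k-\zeta$ would make $g_k$ and $g_l$ equivalent along it, which merging excludes. So, along a subsequence, some fixed coordinate $d(l,\zeta)$ of this function is substantial. Define

$$A_w(v)=\prod_{l\ne k}\ \prod_\zeta\Big(v[d(l,\zeta)]-g_l(\zeta-\mathrm i\tau+w)[d(l,\zeta)]\Big),$$

where $\zeta$ runs over the roots of $q_l$ in the band, with multiplicity. The function $z\mapsto A_w(g_l(z-\mathrm i\tau+w))$ vanishes at each such root to at least its multiplicity, which proves (i). The function $F$ is a product of substantial factors, which proves (ii). ∎

### A.3 Close Moments Give Close Models

**Proposition 1.** *Take two sequences of models with $K$ trajectories in $\mathcal G$ and entry measures of total mass one on $[0,\delta^+]$. For each, define $H_{d,\alpha}$ by (2), using any bounded numbers $\nu_\alpha$ with $\nu_0=1$. Suppose the two sets of functions $H_{d,\alpha}$ differ negligibly on $I$. Then, along a subsequence, the models are $(\varepsilon,C)$-close with $\varepsilon$ negligible and $C$ constant.*

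*Proof.* **Step 1: Remove the noise.** Say that two quantities *agree* if their difference is negligible. By Lemma 1(a) in each variable, the $H_{d,\alpha}$ agree on $S_b\times S_b$.

Suppose the $\nu_\alpha$ agree for $|\alpha|\le r$, as they do for $r=0$. By (2), the $G_{d,\alpha}$ agree for $|\alpha|\le r$. If $r<2KR$, use the identity

$$G_{0,\alpha+e_d}(x,x)=G_{d,\alpha}(x,x),\qquad1\le d\le D,$$

where $e_d$ is a unit multi-index. It shows that the $G_{0,\alpha}(x,x)$ agree for $|\alpha|=r+1$. Since $G_{0,0}=1$, equation (2) with $d=0$ shows that the $\nu_\alpha$ of that order agree. By induction, all the $G_{d,\alpha}$ agree.

**Step 2: Isolate one subtype.** Pool the two models, with measures $\mu_k$ for the first and $-\mu_k$ for the second, and merge. We obtain $L\le2K$ representatives with signed measures $\Delta_k$, to which (4) applies.

Fix $k$ and apply Lemma 4. By Lemma 1(a), we can choose $w\in[0,b/8]$ so that the number $F(w)$ is substantial. Put

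$$V(\omega)=\rho_k\big(e^{-\omega z}A_w(g_k(z-\mathrm i\tau+w))\big).$$

By Lemma 4(i), $\Psi_{w,\omega}(A_w)=\widehat\Delta_k(\omega)V(\omega)$. Both $\widehat\Delta_k(n\zeta)$ and $V(n\zeta)$ are moderate entire functions of $\zeta$, and their product is negligible by (4). The second is substantial, since otherwise Lemma 2 would make $F(w)$ negligible along a subsequence. By Lemma 1(b), $\widehat\Delta_k(n\zeta)$ is negligible. Repeat this for each $k$, passing to further subsequences.

**Step 3: Pass to test functions.** Fix $J\ge1$. For $r\le Jn$, Cauchy's estimate gives

$$\Big|\int t^r\,d\Delta_k\Big|\le\frac{r!}{n^r}\max_{|\zeta|=1}|\widehat\Delta_k(n\zeta)|\le J^{Jn}\max_{|\zeta|=1}|\widehat\Delta_k(n\zeta)|,$$

which is negligible. By Bernstein's theorem, $|\int\varphi\,d\Delta_k|$ is at most $O(e^{-cJn})$ plus a negligible term, uniformly over holomorphic $\varphi$ bounded by one on $S_b$. As $J$ is arbitrary, the supremum over $\varphi$ is negligible.

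Take the equivalence classes as blocks, with the offsets used in merging. We have just proved condition 2 of closeness, and condition 1 holds by equivalence. ∎

## B Analysis of the Algorithm

**Proof of Theorem 1.** The running time was bounded in Section 3.4.

**Step 1: Sampling error.** Each cell has probability at least $c\eta^2$. By Chebyshev's inequality, it contains at least $cN\eta^2/2$ patients except with probability $O(1/(N\eta^2))$. The variables $y_1[d]y_2^\alpha$ have bounded conditional variances. Given the visit times, an average over such a cell is within $\eta$ of its mean except with probability $O(1/(N\eta^4))$.

The functions $H_{d,\alpha}$ are uniformly Lipschitz. A union bound shows that all estimates are within $C_0\eta$ on $I$, except with probability $O(1/(N\eta^6))=O(N^{-1/7})$.

It now suffices to prove a deterministic claim:

> There is an integer $j$ such that, whenever $\eta\le e^{-j^2}$ and the estimates are within $C_0\eta$, the output is $(\eta^{1/j},j)$-close to the truth.

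The finitely many remaining values of $N$ are absorbed into $C$. If the claim fails, choose a counterexample for each $j$, and put $n=\log(1/\eta)/j\ge j$. Then $\eta=e^{-jn}$ is negligible. We show that, along a subsequence, the output is close to the truth with negligible error and bounded offsets. This is a contradiction, since $\eta^{1/j}=e^{-n}$.

**Step 2: The roots contain the aligned values.** Pass to a subsequence on which each true prevalence is negligible or substantial. Fix a subtype $k$ of substantial prevalence. Merge the true subtypes, using $g_k$ as the representative of its class. Its merged measure $\Delta_k$ is positive, with substantial mass and bounded support, so $\widehat\Delta_k\ge e^{-Cn}$ on $[0,1]$. Apply Lemmas 2 and 4, and put $u=z_k-\mathrm i\tau$.

Consider the iteration of the algorithm that uses this band and noise moments within $O(\eta)$ of the truth. The fitted Cauchy sums are locally bounded and within $O(\eta)$ of the $G_{1,\alpha}$ on $I$. By Lemma 1(a), $\widetilde\Psi-\Psi$ is negligible, uniformly over the arguments that the algorithm uses.

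For a node $w$, form the monic polynomial whose roots are $g_l(\zeta-\mathrm i\tau+w)[d]$. Here $l$ runs over the true subtypes and $\zeta$ over the roots of $q_l$ in the band, with multiplicity. Add roots at zero to reach degree $KR$. Evaluated at $v[d]$, this polynomial cancels every pole in (3), so $\Psi_{w,\omega}$ vanishes on all its multiples.

Rounding its roots to the grid shows that the minimum in Section 3.3(a) is negligible. Since $\Psi$ is Lipschitz in $\omega\in[0,1]$ and $\deg A_w\le KR$, it follows that $\Psi_{w,\omega}(A_w(v)Q_{w,d}(v[d]))$ is negligible uniformly for $\omega\in[0,1]$.

By Lemma 4(i), only term $k$ survives in the merged form of this expression. Divide by $\widehat\Delta_k(\omega)$ and apply Lemma 2. We obtain that

$$F(w)\;Q_{w,d}\big(g_k(u+w)[d]\big)\quad\text{is negligible.}\tag{7}$$

This holds for every sequence of nodes, and therefore uniformly over the nodes.

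**Step 3: The list contains the trajectory.** Fix $J$ and let $m=\lceil Jn\rceil$. Eventually $m\le jn=\log(1/\eta)$, so the algorithm uses this level. Interpolation at any $m$ of its $2m$ nodes has two properties on $[0,b/8]$.

- For a bounded holomorphic function on $S_{b/2}$, the error is $O(2^{-m})$. This follows from Hermite's remainder integral on a contour at distance $b/4$ from the segment.
- The $l$th Lagrange basis polynomial is bounded by $(2m)^{m-1}/((l-1)!\,(m-l)!)\le(4e)^m$. Thus negligible errors at the nodes have a negligible effect.

Select the $m$ nodes at which $|F|$ is largest. Suppose the smallest of these values were negligible along a subsequence. Interpolating $F$ at the other $m$ nodes would then give $\sup_{[0,b/8]}|F|=O(2^{-Jn})$ along it. For large $J$ this is impossible, because $F$ is substantial. So $1/F$ is moderate, uniformly over the selected nodes.

Each $Q_{w,d}$ is monic of fixed degree. By (7), at every selected node it therefore has a root at negligible distance from $g_k(u+w)[d]$. Hence one interpolant $P$ in Section 3.3(b) is within $O(2^{-Jn})$ of $g_k(u+\cdot)$ on $[0,b/8]$.

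In Section 3.3(c), take the grid point nearest to $u$ and the rational part nearest to that of $g_k$. Some feasible trajectory is within $O(\eta)$ of $g_k$ near $u+[0,b/8]$. So the trajectory added to the list is within $O(2^{-Jn})$ of $g_k$ on that segment.

Since $J$ can be arbitrarily large, the listed trajectory $g$ nearest to $g_k$ on this segment is at negligible distance. Apply Lemma 1(a) to $w\mapsto(g-g_k)(u+w)$ on the strip $-b/2<\operatorname{Im}w<b/4$. It shows that $g-g_k$ is negligible on real compact sets.

**Step 4: The final fit.** Repeat Steps 2 and 3 for each subtype of substantial prevalence. Replace each remaining subtype by any listed trajectory, and round the entry measures and noise moments to their grids. This gives a candidate in Section 3.3(d) with negligible objective.

The output does at least as well, so its moment functions differ negligibly from the true ones on $I$. Proposition 1, applied to the fitted class of Section 3.4, gives the required contradiction. ∎

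**Proof of Corollary 1.** Choose $T$ to cover all values of $x_m+\delta$, and put $\varepsilon=CN^{-c}$. By analyticity and compactness, any two true trajectories remain a positive distance apart on $[-T,T]$ under all shifts of size at most $2C$. For large $N$, no block therefore contains two true subtypes. Taking $\varphi=1$ shows that the block of each true subtype contains a fitted one. So the blocks are $K$ pairs.

Let true subtype $k$ be paired with fitted subtype $l$, and let $\phi$ be the standard Gaussian density. The function

$$\varphi(t)=\prod_{m=1}^2\phi\big(y_m-g_k(t+a_k+x_m)\big)$$

is holomorphic on $S_b$ and bounded there by $O(e^{-\|y\|^2/4})$. Given the visit times, the true joint density of $(s=k,y)$ is $\int\varphi(t-a_k)\,d\mu_k$. By condition 1 of closeness, the fitted density is $\int\varphi(t-a_l)\,d\mu_l+O(\varepsilon e^{-\|y\|^2/4})$.

By condition 2, the two densities are within $O(\varepsilon)$ in $L^1$. The excess risk of the plug-in rule is at most the sum of these distances over $k$. ∎

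## C Lower Bounds

**Proof of Theorem 2.** We construct two models that are far apart but cannot be distinguished. For a large integer $n$, put

$$\omega=\frac{2\pi(nM+1)}{\delta^+},\qquad\varepsilon=e^{-\beta\omega},\qquad g_\pm(t)=g_0(t)\pm\varepsilon\sin\omega t.$$

Both perturbations are bounded by one on $S_\beta$.

**Step 1: An entry law that hides the phase.** Let $u(t)=t$ in case (a), and $u(t)=(\sigma(t+x_m))_{m\le M}$ in case (b). We construct a probability law $\mu$ on $[0,\delta^+]$ such that

$$\int f(u(t))\,e^{\mathrm il\omega t}\,d\mu(t)=0\tag{8}$$

for every polynomial $f$ of degree at most $n$ and every integer $l\ne0$.

In case (a), take the convolution of $nM+1$ uniform laws on $[0,2\pi/\omega]$. Its Fourier transform vanishes to order $nM+1>n$ at each $l\omega$, which gives (8).

In case (b), let $\mu_0$ be the convolution of the measures $e^{-rt}dt$ on $[0,2\pi/\omega]$, for $r=0,\dots,nM$. The $r$th factor ensures that $\int e^{(r+\mathrm il\omega)t}d\mu_0=0$. Take $\mu$ proportional to $\prod_m(1+e^{t+x_m})^n\,\mu_0$. Multiplying $f(u(t))$ by this weight gives a polynomial in $e^t$ of degree at most $nM$, which proves (8).

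**Step 2: The data laws are close.** Use $\mu$ in both models. Given the visit times, the densities of $y=(y_1,\dots,y_M)$ are $\int\mathcal L(u(t),\omega t+\theta_\pm)\,d\mu(t)$, where $\theta_+=0$, $\theta_-=\pi$ and

$$\mathcal L(u,\theta)=\prod_{m=1}^M\phi\big(y_m-f_m(u)-\varepsilon\sin(\theta+\omega x_m)\big).$$

Here $f_m(u)=\Phi(u+x_m)$ in case (a), and $f_m(u)=u_m$ in case (b).

In both cases $\mathcal L$ is entire in $u$. On each bounded complex set it is $O(e^{-\|y\|^2/4})$, uniformly in $n$, real $\theta$ and the visit times. Hence, for every $r>1$, its Taylor polynomial of degree $n$ in $u$ has error at most $C_rr^{-n}e^{-\|y\|^2/4}$ on the range of $u(t)$.

The Taylor coefficients are smooth periodic functions of $\theta$. By (8), only their constant Fourier terms contribute to the integral, and those terms are the same in both models. The laws of one patient's data are therefore within $C_r'r^{-n}$ in total variation, for every $r>1$.

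**Step 3: The trajectories are far apart.** Suppose $|a|,|a'|\le2C$ and $|g_+(t+a)-g_-(t+a')|\le\varepsilon$ on $[-T,T]$. Since $g_0'$ is bounded below by a positive constant on compact sets, $|a-a'|=O(\varepsilon)$.

Over one period $2\pi/\omega$, the function $g_0(t+a)-g_0(t+a')$ then varies by $O(\varepsilon/\omega)$. The function $\varepsilon\sin\omega(t+a)+\varepsilon\sin\omega(t+a')$ varies by $(4-o(1))\varepsilon$. Their sum varies by at most $2\varepsilon$, which is a contradiction for large $n$.

If an output were $(\varepsilon/2,C)$-close to both models, the block of each true trajectory would carry more than half of the fitted mass. Some fitted trajectory would then be within $\varepsilon/2$ of bounded shifts of both $g_+$ and $g_-$, which we have just excluded.

**Step 4: Conclusion.** Take $n=\lfloor c'\log N\rfloor$, with $c'>0$ small enough that $\varepsilon/2\ge CN^{-c}$ for large $N$. Then choose $r$ with $c'\log r>1$. The laws of the two samples are at total variation distance at most $NC_r'r^{-n}\to0$. The two success events are disjoint, so they cannot each have probability at least $2/3$ under their own model. ∎
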